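# S-Subgradient Projection Methods for Nonconvex Split Feasibility Problems in Hilbert Spaces: A Solvability Criterion and Oracle Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, the split feasibility problem $c(u)\le\xi$, $q(Au)\le\xi$ is studied in separable Hilbert spaces, where $c$ and $q$ are S-subdifferentiable with respect to known closed convex sets $U$ and $V$. The level sets are not required to lie in $U$ and $V$, since that requirement forces them to be convex. We prove that some algorithm based on values and S-subgradients converges to a solution of every consistent problem if and only if the ranges of $I-P_U$ and $(I-P_V)A$ lie in $\sigma$-compact sets. In that case, a branching projection method converges in norm. Otherwise, every deterministic or randomized algorithm fails to converge to a solution, even weakly, on some problem. We also bound the number of oracle calls needed to reach accuracy $\varepsilon$ on a ball. For affine $U$ and $V$, an operator $A$ of infinite rank and a sufficiently large bound on the S-subgradients, this number has exact order $\varepsilon^{-2-d/2}$ when there are $d$ directions of nonconvexity.

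**Keywords:** S-subgradient projection method; nonconvex; split feasibility problem; strong convergence; oracle complexity

**MSC:** 47J25; 90C26; 90C60; 03E15

## 1. Introduction

Let $A:H_1\to H_2$ be a bounded linear operator between real Hilbert spaces. The split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $u$ with

$$u\in C\quad\text{and}\quad Au\in Q. \tag{1}$$

For closed convex $C$ and $Q$, the standard method is the CQ algorithm of Byrne [2]:

$$u_{k+1}=P_C\big(u_k-\rho_kA^*(I-P_Q)Au_k\big). \tag{2}$$

López et al. [3] gave a stepsize $\rho_k$ that does not involve $\|A\|$. Yang [4] replaced the projections in (2) by projections onto half-spaces when

$$C=\{u: c(u)\le\xi\},\qquad Q=\{v: q(v)\le\xi\} \tag{3}$$

with convex $c$ and $q$.

To allow nonconvex functions in (3), Guo [5] used S-subgradients. These are the subgradients of $c+\frac{r_c}{2}d_U^2$ and $q+\frac{r_q}{2}d_V^2$, where $U$ and $V$ are given closed convex sets. Chen, Postolache and Yao [6] proved the convergence of an S-subgradient projection method in finite dimensions. They asked whether their result extends to infinite dimensions, and how the method can be modified to converge strongly.

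The theorem in [6] assumes that $C\subseteq U$ and $Q\subseteq V$. These inclusions make $C$ and $Q$ convex (Lemma 1). Without them the class is much larger: for $U=\{0\}$, every closed set occurs as $C$ (Lemma 3). It is therefore natural to ask for which $U$, $V$ and $A$ the S-subdifferentiable problem can be solved when the sets really are nonconvex, and at what cost.

Other approaches to the nonconvex SFP are finite dimensional. They find stationary points of a merit function [7,8] or treat polynomial constraints by semidefinite relaxation [9]. Subgradient methods for relatively weakly convex functions have been analyzed under a sharpness condition [10]. As for the cost, Lipschitz convex problems in high dimension need on the order of $\varepsilon^{-2}$ oracle calls [11], and a quadratic program with $d$ negative eigenvalues can be approximated by solving $O(\varepsilon^{-d/2})$ convex ones [12].

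In this paper, the inclusions are dropped and the spaces are separable. The decisive condition turns out to be:

$$(I-P_U)(H_1)\ \text{ and }\ (I-P_V)(AH_1)\ \text{ are contained in }\sigma\text{-compact sets.} \tag{K}$$

- Under (K), a branching projection method converges in norm to a solution of every consistent problem (Theorem 1).
- If (K) fails, no algorithm that sees $c$ and $q$ through values and S-subgradients converges to a solution of every consistent problem. This remains true if weak convergence with positive probability is accepted (Theorem 2).
- On a ball and with bounded S-subgradients, accuracy $\varepsilon$ is attainable in a bounded number of oracle calls for every $\varepsilon$ exactly when the two maps in (K) are compact on that ball (Theorem 3).
- In the compact case, if $A$ has infinite rank and the subgradient bound is large enough, we give lower bounds for the number of calls. For affine $U$ and $V$ they match the upper bound up to absolute constants and a constant rescaling of the accuracy (Theorem 4 and Corollary 2).

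For example, if $c$ is convex and $q$ is weakly convex, an algorithm that solves all consistent problems exists if and only if $A$ is compact.

Several tools are borrowed. Linearizing a concave term, and moving it into a separate constraint, are standard in difference-of-convex programming [13]. Accumulating cuts comes from the shrinking projection method [14]. Following the leftmost surviving branch of a tree, and the impossibility of Borel choice from closed subsets of Baire space, are known in descriptive set theory and computable analysis [15,16]. The first step in the proof of Theorem 2 is a construction of Hurewicz type [15]. The random signs in Theorem 4 adapt the string-guessing argument of [17].

## 2. Preliminaries

All Hilbert spaces are real and separable, and $B_\rho$ is the closed ball of radius $\rho$ about the origin. For a nonempty closed convex set $S$, put $\nu_S=I-P_S$. This map is nonexpansive and is the gradient of $\frac12d_S^2$.

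We use the following standard facts [18]. A continuous convex function has a nonempty, locally bounded subdifferential. Its subgradient of least norm is a Borel map, being a pointwise limit of Yosida approximations; we call it the *fixed subgradient*. A convex function that is bounded on bounded sets is Lipschitz on bounded sets.

**Definition 1** ([5,6]). Let $r>0$. A vector $x$ is an *S-subgradient* of $f:H\to\mathbb R$ at $u$, with respect to $S$ and $r$, if

$$\langle v-u,x\rangle+f(u)+\tfrac r2d_S^2(u)\le f(v)+\tfrac r2d_S^2(v)\quad\text{for all }v\in H.$$

We call $f$ *S-subdifferentiable* if it is continuous and has an S-subgradient at every point.

**Lemma 1.** *A continuous function $f$ is S-subdifferentiable if and only if $g=f+\frac r2d_S^2$ is convex. If, in addition, $\{f\le\xi\}\subseteq S$, then $\{f\le\xi\}$ is convex.*

**Proof.** A function with a subgradient at every point is a supremum of affine functions, and a continuous convex function has subgradients everywhere. Since $g\ge f$, with equality on $S$, the inclusion gives $\{f\le\xi\}=\{g\le\xi\}$. □

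**Definition 2.** For a differentiable convex function $\varphi$, its *Bregman distance* is

$$D_\varphi(v,w)=\varphi(v)-\varphi(w)-\langle\nabla\varphi(w),v-w\rangle\ge0.$$

**Lemma 2.** *Every such $\varphi$ satisfies*

$$D_\varphi(v,w)\le\langle\nabla\varphi(v)-\nabla\varphi(w),v-w\rangle. \tag{4}$$

*For $\varphi=\frac r2d_S^2$, we also have*

$$D_\varphi(v,w)\ge\tfrac r2\|\nu_S(v)-\nu_S(w)\|^2. \tag{5}$$

**Proof.** The right side of (4) equals $D_\varphi(v,w)+D_\varphi(w,v)$. For (5), expansion gives

$$D_\varphi(v,w)=\tfrac r2\|\nu_S(v)-\nu_S(w)\|^2-r\langle\nu_S(w),P_Sv-P_Sw\rangle,$$

and the last inner product is nonpositive. □

**Lemma 3.** *Let $E\subseteq H$ be nonempty and closed, let $\varphi=\frac r2d_S^2$, and put*

$$f_E(v)=\sup_{w\in H}\Big[\tfrac r2\min\{1,d_E^2(\nu_S(w))\}-D_\varphi(v,w)\Big].$$

*Then $f_E$ is S-subdifferentiable, $0\le f_E\le r/2$, and $f_E(v)=0$ if and only if $\nu_S(v)\in E$.*

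**Proof.** The choice $w=v$ shows that $f_E(v)\ge0$, with strict inequality if $\nu_S(v)\notin E$. If $\nu_S(v)\in E$, every term in the supremum is nonpositive by (5). Clearly $f_E\le r/2$. Finally, $f_E+\varphi$ is a supremum of affine functions and is bounded on bounded sets, so it is convex and continuous. □

A *tree* is a nonempty set of finite sequences of natural numbers that is closed under taking initial segments. A *branch* is an infinite sequence whose initial segments all belong to the tree. The trees form a closed subset of the compact metrizable space $\{0,1\}^{\mathbb N^{<\mathbb N}}$.

**Lemma 4** ([15], Theorem 27.1). *The set of trees that have a branch is not Borel.*

## 3. Nonconvex Split Feasibility Problem

Subtracting $\xi$ from $c$ and $q$, we take $\xi=0$. We assume the following.

- **(A1)** The operator $A$, the nonempty closed convex sets $U\subseteq H_1$ and $V\subseteq H_2$, and the constants $r_c,r_q>0$ are known.
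- **(A2)** The function $c$ is S-subdifferentiable with respect to $(U,r_c)$, and $q$ with respect to $(V,r_q)$. The maps $s_c$ and $s_q$ are arbitrary selections of their S-subgradients.

We call $(c,q,s_c,s_q)$ an *instance*. It is *consistent* if it has a *solution*, that is, a point $u$ with $c(u)\le0$ and $q(Au)\le0$.

At step $k$, an *algorithm* queries a point $u_k\in H_1$, receives

$$c(u_k),\quad s_c(u_k),\quad q(Au_k),\quad s_q(Au_k),$$

and reports an estimate $x_k$, which may equal $u_k$. In a *deterministic* algorithm, queries and estimates are arbitrary functions of the answers received so far. In a *randomized* algorithm, they are Borel functions of these answers and of a seed $\omega$ uniformly distributed on $[0,1]$.

Put

$$h_1(u)=\tfrac{r_c}2d_U^2(u),\qquad h_2(u)=\tfrac{r_q}2d_V^2(Au),\qquad h=h_1+h_2,\qquad D=D_h,$$

so that $\nabla h=r_c\nu_U+r_qA^*\nu_VA$. The tangent to $h$ at $y$ is

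$$a_y(u)=h(y)+\langle\nabla h(y),u-y\rangle=h(u)-D(u,y).$$

Let $F(u)=\max\{c(u),q(Au)\}$ and $G=F+h$. By Lemma 1, $G$ is convex and continuous. One oracle call gives its subgradient

$$s(u)=\begin{cases}s_c(u)+\nabla h_2(u),& c(u)\ge q(Au),\\ A^*s_q(Au)+\nabla h_1(u),&\text{otherwise.}\end{cases}$$

The solutions are exactly the points where $G\le h$.

### 3.1. A Strongly Convergent Method

Fix compact sets $K_1\subseteq K_2\subseteq\cdots$ in $H_1$, and let $X_n=\{u\in B_n:\nabla h(u)\in K_n\}$. For $n,i\ge1$, choose a finite ordered set $Y_{n,i}\subseteq X_n$ such that $\nabla h(Y_{n,i})$ is a $2^{-i}/(2n)$-net of $\nabla h(X_n)$. By (4),

$$\text{every }u\in X_n\text{ has some }y\in Y_{n,i}\text{ with }D(u,y)\le2^{-i}. \tag{6}$$

A *word of length $k$* is a list

$$\sigma=(n;\,t_1,y_1;\,\dots;\,t_k,y_k),\qquad t_i\in\{0,\,2^{-i},\,2\cdot2^{-i},\dots,n\},\quad y_i\in Y_{n,i}.$$

Words of equal length are ordered lexicographically, with smaller numbers first. For each $n$ there are finitely many words of a given length. We write $\sigma|i$ for the truncation of $\sigma$ to length $i$.

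Given $u_1,\dots,u_k$, define the cuts $\ell_j(u)=G(u_j)+\langle s(u_j),u-u_j\rangle\le G(u)$ and the closed convex sets

$$C_k(\sigma)=\big\{u:\ \|u\|\le t_i,\ \ \ell_j(u)\le a_{y_i}(u)+2^{-i}\ \text{ for }1\le i,j\le k\big\}.$$

Starting from any $u_1$, the *branching S-subgradient projection method* is

$$\sigma_k=\text{the first word of length }k\text{ with }C_k(\sigma)\neq\emptyset,\qquad u_{k+1}=P_{C_k(\sigma_k)}(0). \tag{7}$$

Testing a word amounts to projecting the origin onto a finite intersection of half-spaces.

**Theorem 1.** *Assume (A1) and (A2), and suppose that some solution $w$ satisfies $\nabla h(w)\in\bigcup_nK_n$. Then (7) is well defined, and $\{u_k\}$ converges in norm to a solution. In particular, under (K), one choice of $\{K_n\}$ works for every consistent instance.*

**Proof.** Choose $\bar n$ with $w\in X_{\bar n}$. Take $t_i=\bar n$, and choose $y_i$ for $w$ by (6). Then

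$$\ell_j(w)\le G(w)\le h(w)\le a_{y_i}(w)+2^{-i}.$$

Hence $\sigma_k$ exists, and its first entry is at most $\bar n$.

Since $C_k(\sigma_{k+1}|k)\supseteq C_{k+1}(\sigma_{k+1})\ne\emptyset$, we have $\sigma_{k+1}|k\ge\sigma_k$. Thus, for fixed $i$, the words $\sigma_k|i$ form a nondecreasing sequence in a finite set and are eventually constant. Their final values define an infinite word, which we now denote by $\sigma_\infty=(n;t_1,y_1;t_2,y_2;\dots)$. Put

$$C_\infty=\bigcap_kC_k(\sigma_\infty|k),\qquad t=\inf_it_i.$$

Each inequality defining $C_\infty$ is satisfied by $u_k$ for all large $k$. Therefore $\limsup_k\|u_k\|\le t$, and every weak cluster point of $\{u_k\}$ lies in $C_\infty$. In particular, $C_\infty\ne\emptyset$.

We claim that every $v\in C_\infty$ has norm $t$. Otherwise $\|v\|<t$, and we can choose $i$ with $\|v\|\le t_i-2^{-i}$. Replace $t_i$ by $t_i-2^{-i}$ in $\sigma_\infty$ to obtain $\sigma'$. Then $v\in C_k(\sigma'|k)$ for every $k$. For large $k$, however, $\sigma_k|i=\sigma_\infty|i$, so $\sigma'|k<\sigma_k$. This contradicts (7).

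Thus the convex set $C_\infty$ lies in a sphere, so it consists of one point $\tilde u$. It follows that $u_k\rightharpoonup\tilde u$ and $\limsup_k\|u_k\|\le\|\tilde u\|$. Hence $u_k\to\tilde u$ in norm.

For all $i$ and $j$, we have $\ell_j(\tilde u)\le a_{y_i}(\tilde u)+2^{-i}\le h(\tilde u)+2^{-i}$. Letting $i\to\infty$ gives

$$G(u_j)+\langle s(u_j),\tilde u-u_j\rangle\le h(\tilde u).$$

The function $G$ is continuous, and its subgradients are bounded near $\tilde u$. Letting $j\to\infty$ gives $G(\tilde u)\le h(\tilde u)$, so $\tilde u$ is a solution.

Finally, under (K), the range of $\nabla h$ is covered by an increasing sequence of compact sets. □

**Remark 1.** Under the inclusions $C\subseteq U$ and $Q\subseteq V$ of [6], every solution has $\nabla h(w)=0$. Theorem 1 then applies with $K_n=\{0\}$, whatever $U$, $V$ and $A$ are. This gives the strongly convergent, infinite dimensional modification requested in [6], without assuming that subgradients are bounded on bounded sets. We make no claim about the unmodified iteration of [6].

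### 3.2. Necessity of the Condition

**Theorem 2.** *Assume (A1), and suppose that (K) fails. For every deterministic or randomized algorithm, there is a consistent instance on which the estimates converge weakly to a solution with probability zero. The functions $c$ and $q$ can be taken bounded, and Lipschitz on bounded sets.*

**Proof.** We treat the case where $\nu_V(AH_1)$ is not contained in a $\sigma$-compact set, and take $c=0$. The other case follows by replacing $(H_2,V,A,r_q)$ with $(H_1,U,I,r_c)$ and taking $q=0$. Write $\varphi=\frac{r_q}2d_V^2$ and $g=\nu_V\circ A$.

*Step 1: A tree of separated normals.* Call $X\subseteq H_1$ *small* if $g(X)$ is contained in a $\sigma$-compact set. By separability, the union $O$ of all small open sets is a countable union of them, and hence is small. So $Z=H_1\setminus O$ is nonempty. If an open set $W$ meets $Z$, then $W\cap Z$ is not small, since otherwise $W$ would be small and would lie in $O$. In particular, $g(W\cap Z)$ is not totally bounded.

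For every finite sequence $\alpha$, we construct a closed ball $W_\alpha$ centered in $Z$, of positive radius at most $2^{-|\alpha|}$, and a number $\delta_\alpha\in(0,1]$. Write $\alpha i$ for $\alpha$ followed by $i\in\mathbb N$, and $\alpha^-$ for $\alpha$ with its last entry removed.

Start with any such ball $W_\emptyset$. Given $W_\alpha$, choose points $y_{\alpha i}\in Z\cap\operatorname{int}W_\alpha$, $i\in\mathbb N$, whose images under $g$ are pairwise at least $5\delta_\alpha$ apart. Decrease $\delta_\alpha$ if necessary so that $\delta_\alpha\le\delta_{\alpha^-}$. Choose $W_{\alpha i}\subseteq W_\alpha$, centered at $y_{\alpha i}$, so small that $g(W_{\alpha i})$ lies within $\delta_\alpha$ of $g(y_{\alpha i})$.

Let $E_\alpha$ be the closure of $g(W_\alpha)$. Then $E_{\alpha i}\subseteq E_\alpha$, and the sets $E_{\alpha i}$, $i\in\mathbb N$, are pairwise at least $3\delta_\alpha$ apart. Consequently, if neither of $\alpha,\alpha'$ extends the other, then

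$$\operatorname{dist}(E_\alpha,E_{\alpha'})\ge3\max\{\delta_{\alpha^-},\delta_{\alpha'^-}\}. \tag{8}$$

Each union $\bigcup_{|\alpha|=k}E_\alpha$ is closed. Indeed, along a convergent sequence in this union, the first entry of $\alpha$ is eventually constant, then the second, and so on. Hence

$$E=\bigcap_k\bigcup_{|\alpha|=k}E_\alpha$$

is closed. Every point of $E$ has a unique *address* $\beta\in\mathbb N^{\mathbb N}$, meaning that it lies in $E_{\beta|k}$ for every $k$. Conversely, every $\beta$ is the address of $g(u)$, where $u$ is the common point of the balls $W_{\beta|k}$.

*Step 2: An instance for every tree.* Let $q_0=f_E$ be given by Lemma 3 for $(V,r_q)$. For $\alpha\neq\emptyset$, put

$$\psi_\alpha(v)=\sup_{w:\ \nu_V(w)\in E_\alpha}\Big[\tfrac{r_q}2\delta_{\alpha^-}^2-D_\varphi(v,w)\Big].$$

As in Lemma 3, $\psi_\alpha$ is S-subdifferentiable and at most $r_q/2$. It is positive when $\nu_V(v)\in E_\alpha$. By (5), it is negative when $\nu_V(v)$ is farther than $\delta_{\alpha^-}$ from $E_\alpha$.

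For a tree $\mathcal T$, let $\partial\mathcal T$ consist of the sequences $\alpha\notin\mathcal T$ with $\alpha^-\in\mathcal T$, and define

$$q_{\mathcal T}=\sup\big(\{q_0\}\cup\{\psi_\alpha:\alpha\in\partial\mathcal T\}\big).$$

Then $0\le q_{\mathcal T}\le r_q/2$ and $q_{\mathcal T}+\varphi$ is convex. Hence $q_{\mathcal T}$ is S-subdifferentiable and Lipschitz on bounded sets.

If $\nu_V(v)\notin E$, then $q_{\mathcal T}(v)\ge q_0(v)>0$. Suppose that $\nu_V(v)\in E$ has address $\beta$. If $\beta$ is not a branch of $\mathcal T$, some initial segment of $\beta$ lies in $\partial\mathcal T$, so again $q_{\mathcal T}(v)>0$. If $\beta$ is a branch, (8) gives $\psi_\alpha(v)<0$ for all $\alpha\in\partial\mathcal T$, so $q_{\mathcal T}(v)=0$. Therefore

$$\text{the problem with }c=0,\ q=q_{\mathcal T}\text{ is consistent}\iff\mathcal T\text{ has a branch}. \tag{9}$$

No member of $\partial\mathcal T$ extends another. By (8), at any point $v$ at most one $\alpha\in\partial\mathcal T$ satisfies $\psi_\alpha(v)>q_0(v)$. Call this $\alpha$ the *label* of $(\mathcal T,v)$, and use the label $0$ if there is none. The oracle returns the value of the function with that label, together with the corresponding fixed S-subgradient. This is a valid answer, because that function is at most $q_{\mathcal T}$ and equals it at $v$.

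*Step 3: Failure of the algorithm.* The label is a Borel function of $(\mathcal T,v)$ with countably many values, and the answer is determined by $v$ and the label. For a deterministic algorithm, induction shows that $u_k$ and $x_k$ are Borel functions of $\mathcal T$ with countably many values. No measurability of the algorithm is needed here. For a randomized algorithm, they are Borel functions of $(\mathcal T,\omega)$.

Weak convergence means boundedness together with convergence of the coordinates in an orthonormal basis. Hence the set of $(\mathcal T,\omega)$ for which $\{x_k\}$ converges weakly is Borel, and the limit is a Borel function on it. The map $(\mathcal T,u)\mapsto q_{\mathcal T}(Au)$ is also Borel. By Fubini's theorem, the probability $p(\mathcal T)$ of weak convergence to a solution is a Borel function of $\mathcal T$.

By (9), $p(\mathcal T)=0$ when $\mathcal T$ has no branch. If $p(\mathcal T)>0$ for every tree with a branch, these trees would form the Borel set $\{p>0\}$, contrary to Lemma 4. So $p(\mathcal T)=0$ for some consistent instance. □

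**Corollary 1.** *Under (A1), the following are equivalent:*

1. *Condition (K) holds.*
2. *Some deterministic algorithm converges in norm to a solution of every consistent instance.*
3. *Some deterministic or randomized algorithm converges weakly, with positive probability, to a solution of every consistent instance.*

**Example 1.** In (c)–(e), take $V=H_2$, so that $q$ is convex.

(a) If $H_1$ is finite dimensional, (K) always holds.

(b) Let $U=H_1$ and $V=\{0\}$, so that $c$ is convex and $q$ is weakly convex. Then (K) holds if and only if $A$ is compact. Indeed, if $AH_1\subseteq\bigcup_nK_n$ with $K_n$ compact, then by Baire's theorem some $A^{-1}(K_n)$ contains a ball. The converse is clear.

(c) If $U$ is bounded and $\dim H_1=\infty$, then (K) fails. Every linear functional attains its maximum on $U$, so $\nu_U(H_1)=H_1$.

(d) If $U$ is the nonnegative cone of $\ell_2$, then $\nu_U(\ell_2)=-U$. No point of this closed set has a compact relative neighborhood, so (K) fails by Baire's theorem.

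(e) If $U=\{u\in\ell_2:\|u\|_\infty\le1\}$, then every $\nu_U(u)$ is finitely supported, so (K) holds. However, $\nu_U(B_2)$ contains the standard basis and is not relatively compact.

### 3.3. Oracle Complexity

Fix $R>0$, put $\Lambda=\sup_{B_R}(\|\nabla h_1\|+\|\nabla h_2\|)$, and fix $L>0$ with $L\ge2\Lambda$. Consider the instances that have a solution in $B_R$ and satisfy

$$\|s_c(u)\|\le L,\qquad\|A^*s_q(Au)\|\le L\qquad(u\in B_R). \tag{10}$$

In this subsection, all queries must lie in $B_R$. Let $T_{\rm det}(\varepsilon)$ be the least number of calls within which some deterministic algorithm queries a point with $F\le\varepsilon$ on every such instance. Define $T_{\rm ran}(\varepsilon)\le T_{\rm det}(\varepsilon)$ in the same way, also admitting randomized algorithms that succeed with probability at least $1/2$ on every instance.

Two geometric quantities will be used, for $0<\rho\le R$ and $\delta>0$.

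- $N(\rho,\delta)$ is the least size of a set $X\subseteq B_R$ such that every $u\in B_\rho$ has some $x\in X$ with $D(u,x)\le\delta$.
- $M(\rho,\delta)$ is the largest number of points $y_j\in B_\rho$ for which the sets $\{x\in B_R:D(y_j,x)<\delta\}$ are pairwise disjoint.

Clearly $M(\rho,\delta)\le N(\rho,\delta/2)$.

**Theorem 3.** *Assume (A1), and let $R$ and $L$ be as above.*

*(i) If $\nu_U(B_R)$ and $\nu_V(AB_R)$ are relatively compact, then for $0<\varepsilon\le LR$,*

$$T_{\rm det}(\varepsilon)\le17\,N(R,\varepsilon/2)\Big(\frac{LR}{\varepsilon}\Big)^2<\infty.$$

*(ii) Otherwise, $T_{\rm ran}(\varepsilon)=\infty$ for all sufficiently small $\varepsilon$.*

**Proof.** (i) The set $\nabla h(B_R)$ is relatively compact, so $N(R,\varepsilon/2)$ is finite by (4). For each point $y$ of an optimal covering set, put $G_y=G-a_y-\varepsilon/2$. Starting from $v_0=0$, run the subgradient projection method [19] with the shifted vectors $z_k=s(v_k)-\nabla h(y)$:

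$$v_{k+1}=P_{B_R}\Big(v_k-\frac{G_y(v_k)}{\|z_k\|^2}z_k\Big).$$

Stop if $F(v_k)\le\varepsilon$. Pass to the next $y$ if $z_k=0$ or after $\lfloor16(LR/\varepsilon)^2\rfloor+1$ calls.

Let $w\in B_R$ be a solution, and consider a point $y$ with $D(w,y)\le\varepsilon/2$. Then $G_y(w)\le0$. As long as $F(v_k)>\varepsilon$, we have $G_y(v_k)>\varepsilon/2$, so the subgradient $z_k$ of $G_y$ is nonzero. Also $\|z_k\|\le L+2\Lambda\le2L$. The subgradient inequality gives

$$\|v_{k+1}-w\|^2\le\|v_k-w\|^2-\frac{G_y(v_k)^2}{\|z_k\|^2}<\|v_k-w\|^2-\frac{\varepsilon^2}{16L^2}.$$

Since $\|v_0-w\|\le R$, this run succeeds within the allowed number of calls.

(ii) As in Theorem 2, we may assume that $\nu_V(AB_R)$ is not relatively compact and take $c=0$. Choose $y_1,y_2,\ldots\in B_R$ such that the points $\nu_V(Ay_j)$ are pairwise at least $\delta>0$ apart. Let $\varepsilon<r_q\delta^2/16$ and $\varphi=\frac{r_q}2d_V^2$, and put

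$$q_j(v)=\sup_{x\in B_R}\big[\min\{2\varepsilon,D_\varphi(Ay_j,Ax)\}-D_\varphi(v,Ax)\big].$$

Then $q_j(Ay_j)\le0$. The function $q_j+\varphi$ is a supremum of affine functions with slopes $\nabla\varphi(Ax)$, $x\in B_R$. Its subgradients lie in the closed convex hull of these slopes, so (10) holds.

At a query $u$ with $D_\varphi(Ay_j,Au)\ge2\varepsilon$, let the oracle return the valid answer $q_j(Au)=2\varepsilon$, $s_q(Au)=\nabla\varphi(Au)$. This answer does not depend on $j$. By (5), each $u$ violates the displayed inequality for at most one $j$. If $j$ is uniform on $\{1,\dots,n\}$, then $T$ calls succeed with probability at most $T/n$. Let $n\to\infty$. □

The next theorem shows that the two factors in Theorem 3(i) reflect separate costs, and that these costs multiply.

**Theorem 4.** *Assume (A1). Suppose that $\nu_U(B_R)$ and $\nu_V(AB_R)$ are relatively compact, that $A$ has infinite rank, and that*

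$$L\ge\max\Big\{2\Lambda,\ \frac{16}{R}\sup_{B_R}h_2\Big\},\qquad0<\varepsilon\le\frac{LR}{64}.$$

*Then*

$$T_{\rm det}(\varepsilon)\ge N(R/4,5\varepsilon),\qquad T_{\rm ran}(\varepsilon)\ge2^{-15}M(R/4,5\varepsilon)\Big(\frac{LR}\varepsilon\Big)^2.$$

**Proof.** *Step 1: Reduction to one function.* Let $y_1,\dots,y_M$ realize $M=M(R/4,5\varepsilon)<\infty$. By compactness, there is a finite dimensional subspace $Y$ containing these points such that $d_Y(\nabla h(x))\le\varepsilon/R$ for all $x\in B_R$. If $x,y\in B_R$, $z\perp Y$ and $\|z\|\le R/2$, then $h\ge a_y$ gives

$$D(y+z,x)\ge D(y,x)+\langle\nabla h(y)-\nabla h(x),z\rangle\ge D(y,x)-\varepsilon. \tag{11}$$

The range of $A^*$ is infinite dimensional, so it contains a unit vector $e_0=A^*v_0$ orthogonal to $Y$.

Suppose that $f+h$ is convex and $\frac{3L}4$-Lipschitz. Define

$$q(v)=\tfrac L4\langle v_0,v\rangle-\tfrac{r_q}2d_V^2(v),\qquad c(u)=f(u)-q(Au).$$

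Then $q+\frac{r_q}2d_V^2$ is linear, and $c+h_1=f+h-\frac L4\langle e_0,\cdot\rangle$ is convex. So (A2) and (10) hold. The oracle answers are determined by the value of $f$ and a subgradient of $f+h$. Moreover, $f\le2F$, so a successful query satisfies $f\le2\varepsilon$.

This instance has a solution in $B_R$ provided that there is a point $p$ with

$$p\perp e_0,\qquad\|p\|\le R/2,\qquad f(p+\tau e_0)\le0\quad\text{for }0\le\tau\le R/4. \tag{12}$$

Indeed, $q(A(p+\tau e_0))=L\tau/4-h_2(p+\tau e_0)$ is nonpositive at $\tau=0$ and nonnegative at $\tau=R/4$. Where it vanishes, $c=f\le0$.

*Step 2: The deterministic bound.* Run a deterministic algorithm for $T<N(R/4,5\varepsilon)$ steps, answering every query $u$ with $f(u)=3\varepsilon$ and the subgradient $\nabla h(u)$. Some $y\in B_{R/4}$ satisfies $D(y,u_k)>5\varepsilon$ for all $k\le T$. Put

$$f(u)=\sup_{x\in B_R}\big[\min\{3\varepsilon,D(y,x)-\varepsilon\}-D(u,x)\big].$$

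Then $f+h$ is convex and $\Lambda$-Lipschitz. At $u=u_k$ the supremum is attained at $x=u_k$ and equals $3\varepsilon$, so all the answers were valid. By (11), condition (12) holds with $p=y-\langle y,e_0\rangle e_0$. Thus the algorithm fails on an admissible instance.

*Step 3: A random instance.* Let $m=\lfloor(LR/(64\varepsilon))^2\rfloor\ge1$. Choose orthonormal vectors $e_{ji}$, $1\le j\le M$, $1\le i\le m$, orthogonal to $Y$ and to $e_0$. Partition $B_R$ into the sets

$$Z_j=\{x\in B_R:D(y_j,x)<5\varepsilon\}\quad(1\le j\le M)$$

and the remainder $Z_0$. Put $b_j(u)=-\inf_{x\in Z_j}D(u,x)$, omitting $b_0$ if $Z_0$ is empty. Each $b_j+h$ is convex and $\Lambda$-Lipschitz. Also $b_j\le0$, with equality on $Z_j$.

Consider the following *pieces*:

- the base piece $4\varepsilon+b_0(u)$;
- the signed pieces $4\varepsilon+b_j(u)\pm\frac L4\langle e_{ji},u\rangle$;
- the floors $3\varepsilon+b_j(u)$, for $1\le j\le M$.

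Choose independent uniform signs $\theta_{ji}$ and an independent uniform index $j_*\in\{1,\dots,M\}$. Declare *present* the base piece, the signed pieces with signs $\theta_{ji}$, and all floors except floor $j_*$. Let $f$ be the maximum of the present pieces. Then $f+h$ is convex and $\frac{3L}4$-Lipschitz.

Put

$$p=y_{j_*}-\frac{16\varepsilon}L\sum_{i=1}^m\theta_{j_*i}\,e_{j_*i}.$$

The second term has norm at most $R/4$. Let $u=p+\tau e_0$ with $0\le\tau\le R/4$. For $j\ne j_*$, (11) gives $b_j(u)\le-4\varepsilon$, so all pieces with index $j$ are nonpositive at $u$. The present pieces with index $j_*$ equal $b_{j_*}(u)\le0$. Hence (12) holds.

*Step 4: The randomized bound.* At a query $u$, the oracle sorts all pieces by decreasing value at $u$, breaking ties in a fixed way. It inspects them in this order until it reaches a present piece. It returns the value of that piece and the fixed subgradient of that piece plus $h$. Inspecting a signed piece *reveals* the corresponding sign.

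Suppose that $f(u)\le2\varepsilon$. Then $u\notin Z_0$, and $u\notin Z_j$ for $j\ne j_*$. So $u\in Z_{j_*}$, and the absent floor has value $3\varepsilon>f(u)$. Thus a successful query inspects floor $j_*$.

Compare the actual run with the run that has the same seed and signs but all floors present. The second run is independent of $j_*$, and the two agree until floor $j_*$ is first inspected. We estimate how many floors the second run inspects in $T$ queries.

Each newly revealed sign ends the current scan with conditional probability $1/2$. So at most $2T$ signs are revealed in expectation. For every $i$, one of the two signed pieces with indices $(j,i)$ is strictly larger than floor $j$. Hence floor $j$ is inspected only after all $m$ signs $\theta_{j1},\dots,\theta_{jm}$ have been revealed. The expected number of distinct inspected floors is therefore at most $2T/m$.

It follows that the probability of success is at most $2T/(mM)$. An algorithm that succeeds with probability $1/2$ on every instance must have

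$$T\ge\frac{mM}4\ge2^{-15}M\Big(\frac{LR}\varepsilon\Big)^2.\qquad\square$$

Now let $U$ and $V$ be closed affine subspaces. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto the orthogonal complements of their direction spaces, and put

$$Ju=\big(\sqrt{r_c}\,\Pi_Uu,\ \sqrt{r_q}\,\Pi_VAu\big).$$

The rank of $J$ is the number of directions of nonconvexity. Let $\mathcal K(\delta)$ be the largest number of points of the ellipsoid $J(B_R)$ whose mutual distances exceed $\delta$.

**Corollary 2.** *Let $U$ and $V$ be affine, let $J$ be compact, let $A$ have infinite rank, and let $L$ and $\varepsilon$ be as in Theorem 4. Then*

$$2^{-15}\,\mathcal K(28\sqrt\varepsilon)\Big(\frac{LR}\varepsilon\Big)^2\le T_{\rm ran}(\varepsilon)\le T_{\rm det}(\varepsilon)\le17\,\mathcal K(\sqrt\varepsilon)\Big(\frac{LR}\varepsilon\Big)^2.$$

*In particular, as $\varepsilon\to0$ with the other data fixed:*

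1. *If $J$ has finite rank $d$, both complexities are $\Theta(\varepsilon^{-2-d/2})$.*
2. *If the $j$-th singular value of $J$ is $\Theta(j^{-\gamma})$ for some $\gamma>0$, the logarithms of both complexities are $\Theta(\varepsilon^{-1/(2\gamma)})$.*

**Proof.** Here $D(u,y)=\frac12\|J(u-y)\|^2$. A maximal separated set is a net, so $N(R,\varepsilon/2)\le\mathcal K(\sqrt\varepsilon)$. Points whose images under $J$ are more than $7\sqrt\varepsilon>2\sqrt{10\varepsilon}$ apart give disjoint sets in the definition of $M(R/4,5\varepsilon)$. Scaling by $1/4$ gives $M(R/4,5\varepsilon)\ge\mathcal K(28\sqrt\varepsilon)$. Apply Theorems 3 and 4.

In the first case, $\mathcal K(\delta)=\Theta(\delta^{-d})$. In the second, the entropy estimate for diagonal operators gives $\log\mathcal K(\delta)=\Theta(\delta^{-1/\gamma})$ [20]. □

**Remark 2.** The bounds count oracle calls, not arithmetic operations, and (10) bounds $A^*s_q$ rather than $s_q$. A step of (7) may test many words, and no rate is claimed for its iterates.

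**Remark 3.** Two questions remain open here.

1. For nonaffine $U$ and $V$, Theorems 3 and 4 determine $T_{\rm det}$ only up to the factor $(LR/\varepsilon)^2$ and constant changes of $R$ and $\varepsilon$. Are $M$ and $N$ comparable after such changes, with constants independent of the dimension? A positive answer would close this gap.
2. Under (K), can norm convergence be obtained while storing only a bounded number of cuts?

## 4. Conclusions

We studied the S-subdifferentiable SFP in separable Hilbert spaces without the inclusions that make it convex. Its solvability is decided by the maps $I-P_U$ and $(I-P_V)A$, and there are three cases.

- If both maps are compact on bounded sets, there is a norm convergent method. There are also finite bounds on oracle calls on every ball, for bounded S-subgradients.
- If they are not, but their ranges lie in $\sigma$-compact sets, norm convergence is still possible, while uniform bounds fail on some ball. Example 1(e) is of this kind.
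- In all other cases, no algorithm converges even weakly to a solution of every consistent problem.

For affine $U$ and $V$, under the hypotheses of Corollary 2, the optimal cost is the convex cost $(LR/\varepsilon)^2$ multiplied by a packing number of the ellipsoid $J(B_R)$ at a scale of order $\sqrt\varepsilon$.
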